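\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\F}{\mathbb F}\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}\newcommand{\tO}{\widetilde O}
\newcommand{\cB}{\mathcal B}\newcommand{\cL}{\mathcal L}\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Zt}{Z^{\rm t}}\newcommand{\Zw}{Z^{\rm w}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ReLU}{ReLU}\DeclareMathOperator{\softmax}{softmax}

\title{ReLU Networks with Trained Embeddings Grok Modular Addition\\ from a Vanishing Fraction of the Table}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
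Does gradient descent from a random start take a ReLU network from memorizing modular addition to computing it? We prove that it does when the token embedding is trained. Our network has an embedding, one ReLU layer and a linear head. It starts from Gaussian weights and a zero head. It is trained by slightly noisy gradient descent on the label-smoothed cross-entropy, with head decay and an orthogonality penalty on the embedding. From $\tO(p^{8/5})$ random pairs out of $p^2$, it first classifies every training pair correctly and every held-out pair wrongly. Within polynomially many steps, at polynomial width, its held-out accuracy becomes $1-o(1)$. Throughout, the training cross-entropy stays within $o(1)$ of any prescribed positive level. With a gated ReLU layer, the same holds for the plain cross-entropy and $\tO(p^{3/2})$ pairs. Both sample sizes are below the $\tO(p^{5/3})$ known for large-margin quadratic networks, a bound that has no accompanying training guarantee. The proof identifies the cause of the transition: memorization is unstable exactly along the circulant directions of the embedding's Gram matrix.
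\end{abstract}

\section{Introduction}

A network trained on part of the addition table modulo $p$ can fit its data long before it predicts the rest of the table~\cite{power}. The solution it eventually finds is built from Fourier modes~\cite{nanda,gromov}, and its features change while the training loss shows little progress~\cite{nanda,mallinar}. A full explanation of this grokking must follow one run from its random start, through memorization, to generalization.

Kumar and Sankaranarayanan~\cite{ks} prove that a ReLU network can go from zero to high held-out accuracy while its training cross-entropy (CE) stays on a plateau. Their runs start from initializations built for the purpose, and their splits contain about one half or four fifths of the table. They leave open guarantees from iid initialization and for deeper networks. It is also natural to ask for less data: a constant fraction of the table is the scale at which kernel methods operate~\cite{mohamadi}, and feature learning should do better.
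\begin{quote}\itshape
Can a ReLU network, trained on the cross-entropy from Gaussian weights, be proved to grok modular addition in polynomial time from a vanishing fraction of the table?
\end{quote}

We answer yes for networks whose first layer is factored through a token embedding, as in the models of~\cite{power,liu,nanda}. The hidden layer averages over its many neurons, so the loss depends on the embedding essentially only through its Gram matrix. This dependence is smooth despite the kink of the ReLU, and we can determine its landscape.

\paragraph{Our Contributions.}
All rates and penalties below are constant in time and are chosen before the split is drawn. The procedure is equivariant under arbitrary relabelings of the tokens and of the classes, so it contains no information about addition.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Grokking in a ReLU MLP (Theorem~\ref{thm:mlp}).} From $\tO(p^{8/5})$ random pairs, held-out accuracy goes from exactly zero to $1-o(1)$ and stays there for any prescribed polynomial time. Training accuracy is one and the training CE is flat throughout.
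\item \textbf{The exponent $3/2$ (Theorem~\ref{thm:gated}).} With a gated ReLU layer, $\tO(p^{3/2})$ pairs suffice and no label smoothing is needed.
\item \textbf{The mechanism (Proposition~\ref{prop:land}).} Write the Gram matrix of the embedding as $I+X$, and let $\Pi X$ be the circulant part of $X$. After the head is optimized, the loss plus head decay is approximately a constant minus a multiple of $\|\Pi X\|_F^2$. This holds uniformly over all incoherent embeddings, including those that depend on the data.
\end{itemize}
Section~\ref{sec:rel} reviews earlier work, Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:disc} describes their limits. Appendices~\ref{app:pre}--\ref{app:asm} contain the proofs.

\section{Related Work}\label{sec:rel}

\paragraph{Sample size and implicit bias.}
Mohamadi et al.~\cite{mohamadi} show that permutation-equivariant kernel methods need a constant fraction of the table to reach small population squared loss. They also show that quadratic networks with large $\ell_\infty$-normalized margin generalize from $\tO(p^{5/3})$ pairs; that gradient descent finds such networks is an experimental observation. Morwani et al.~\cite{morwani} characterize maximum-margin quadratic networks on the full table. Lyu et al.~\cite{lyu} derive grokking from a change of implicit bias and prove generalization in linear problems.

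\paragraph{Training dynamics.}
Tian~\cite{tian} and Kunin et al.~\cite{kunin} analyze staged models of feature learning. He et al.~\cite{he1,he2} prove that quadratic neurons select single frequencies, on the full table and at small logits. Such alignment can fail for a ReLU neuron~\cite{memana}. Kim~\cite{kim} solves a trilinear model from a symmetric initialization. The closest work is~\cite{ks}, whose plateau criterion and Fourier fraction we adopt. None of these papers proves held-out recovery from random weights on a random split.

\paragraph{Embeddings and circulant structure.}
Liu et al.~\cite{liu} observed that two examples with the same label constrain the embeddings of their four tokens, and built an effective theory on this. Mallinar et al.~\cite{mallinar} found circulant feature matrices experimentally. Musat~\cite{musat} simulated the slow motion of a first layer after the data are fitted. Our landscape estimate makes these pictures rigorous in one setting. Pairing constraints that share a variable is also the source of the exponent $3/2$ in tensor completion~\cite{bm}. Our penalty is a smooth form of the spectral and coherence penalties of Bansal et al.~\cite{bansal}.

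\section{Problem Setup}\label{sec:setup}

\subsection{Task and models}
Let $p$ be a prime. The label of $x=(a,b)\in\F_p^2$ is $a+b$, and $Y_x\in\R^p$ is its one-hot vector. Each pair enters the training set $S$ independently with probability $\rho$, and the other pairs are held out. Put
\[
 D=\rho p,\qquad \Delta=\rho^2p,\qquad \ell=\log p .
\]
The embedding $E\in\R^{p\times d}$ has rows $E_a$, which are normalized in the forward pass: $e_a=E_a/|E_a|$. Their Gram matrix is $I+X$, so $X$ is symmetric with zero diagonal. With $W=(W_1,W_2)$ and $W_i\in\R^{M\times d}$, the hidden layer is one of
\begin{align*}
 \text{MLP:}\quad h(a,b)&=M^{-1/2}\ReLU(W_1e_a+W_2e_b),\\
 \text{gated:}\quad h(a,b)&=M^{-1/2}\sigma(W_1e_a)\odot\sigma(W_2e_b).
\end{align*}
Here $\sigma$ is the ReLU shifted and scaled to mean zero and variance one under $N(0,1)$. The logits are $f(x)=Vh(x)$ with $V\in\R^{p\times M}$. The MLP is the network of~\cite{ks} with its first layer factored.

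\subsection{Objective and updates}
For target distributions $T_x$, the objective is
\begin{align*}
 \cL&=-\sum_{x\in S}\ip{T_x}{\log\softmax f(x)}+\frac\lambda2\|V\|_F^2+\gamma\,\Omega(X),\\
 \Omega(X)&=\frac{\eps^2}{100}\Big[\tr\big(\cosh(X/\eps)-I\big)+\frac1p\sum_{a\ne a'}\big(\cosh(\sqrt p\,X_{aa'}/\eps)-1\big)\Big].
\end{align*}
The penalty $\Omega$ is convex and is minimized by orthonormal embeddings. It discourages large eigenvalues and large entries of $X$. The entries of $E_0$ are iid $N(0,1/d)$, those of $W$ start iid $N(0,1)$, and $V_0=0$. All layers are updated at every step:
\begin{equation}\label{eq:gd}
 V\leftarrow V-\eta_V\nabla_V\cL,\qquad W\leftarrow W-\eta_W\nabla_W\cL,\qquad
 E\leftarrow E-\eta_E\nabla_E\cL+\varsigma\,\Xi .
\end{equation}
Here $\Xi$ is a fresh standard Gaussian matrix, and $\ReLU'(0)=0$.

\subsection{Observables}
Let $L_t$ be the mean training CE against the true labels after $t$ steps. Let $\Pi$ be the orthogonal projection onto circulant matrices, those whose $(a,a')$ entry depends only on $a-a'$. These are the matrices diagonalized by the Fourier modes. The Fourier fraction $A_H$ of~\cite{ks} is the share of the centered hidden-activation energy on $\F_p^2$ that lies in functions of $a+b$.

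\section{Main Theoretical Results}\label{sec:main}

\subsection{A ReLU MLP from $\tO(p^{8/5})$ pairs}

\paragraph{Idea of the proof.}
The head needs less norm when examples with equal labels have similar features. Apart from terms that involve one operand only, the similarity of $(a,b)$ and $(a',b')$ is proportional to $X_{aa'}X_{bb'}$. If their labels agree, then $a-a'=b'-b$. The data therefore link entries of $X$ that have the same difference. Each entry has about $\Delta$ links. Once $\Delta$ exceeds a power of $\log p$, the links form an expander on each difference, and only the circulant part of $X$ lowers the loss. For a circulant $X$, the logit of class $c$ at a held-out pair is close to a multiple of the autocorrelation of a row of $X$ at lag $c-a-b$. An autocorrelation peaks at lag zero.

\begin{theorem}[ReLU MLP]\label{thm:mlp}\leavevmode

\noindent\textbf{Parameters.} Fix $L_*>0$ and $B\ge1$. There is a constant $C$ such that the following holds for every large prime $p$ and every $\rho$ with
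\[
 p^{-2/5}\ell^{C}\le\rho\le9/10 .
\]
\textbf{Sampling and training.} There are hyperparameters, with label-smoothed targets and $d,M\le p^C$, and a time $t_*$ with $p^{B+4}<t_*\le p^C$. They depend only on $(p,\rho,L_*,B)$. With probability $1-o(1)$ over the split, the initialization and the noise, the MLP trained by~\eqref{eq:gd} has these properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Fit on a plateau.} For all $p^4\le t\le p^Bt_*$, training accuracy is one and $L_t=L_*+o(1)$, uniformly in $t$.
\item \textbf{Memorization.} For all $p^4\le t\le p^{B+4}$, held-out accuracy is zero.
\item \textbf{Lasting generalization.} For all $t_*\le t\le p^Bt_*$, held-out accuracy is at least $1-\ell^{-B}$.
\item \textbf{Fourier structure.} Initially $\|X_0\|_F\le1/p$. For all $t_*\le t\le p^Bt_*$,
\[
 \|X_t\|_F^2\ge p\,\ell^{-C},\qquad \|X_t-\Pi X_t\|_F\le\ell^{-B}\|X_t\|_F,\qquad A_H(t)-A_H(0)\ge\frac1{p\,\ell^{C}} .
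\]
\end{enumerate}
\end{theorem}

\subsection{A gated ReLU network from $\tO(p^{3/2})$ pairs}

\begin{theorem}[Gated network]\label{thm:gated}
Theorem~\ref{thm:mlp} holds for the gated network, with one-hot targets $T_x=Y_x$, on the larger range
\[
 p^{-1/2}\ell^C\le\rho\le9/10 .
\]
\end{theorem}

\paragraph{Parameter choices.}
Let $s=1-e^{-L_*}$ and $m=\log(1+p(1-s)/s)$. Let $\eps=\ell^{-A}$ for a large constant $A=A(B)$, and put $\Lambda=\min(\eps\sqrt D,\eps^3\Delta)$. The table gives the targets, the head decay and three constants of the hidden layer.
\begin{center}
\begin{tabular}{lccccc}\toprule
 & $T_x$ & $\lambda$ & $\alpha$ & $\beta$ & $\kappa$\\\midrule
MLP & $(1-s)Y_x+\frac sp\mathbf 1$ & $s\Lambda/p$ & $\frac13-\frac{\sqrt3-1}\pi>0$ & $\frac1{12}$ & $\frac1{4\pi}$\\[2pt]
gated & $Y_x$ & $s/m$ & $1$ & $\frac{\pi}{2(\pi-1)}$ & $\beta^2$\\\bottomrule
\end{tabular}
\end{center}
We take $\gamma=\lambda m^2\kappa\Delta/\alpha^2$, $\eta_V=1/(3p^2)$ and any $\eta_W\in[0,\eta_V]$. Appendix~\ref{app:asm} fixes $d$, $M$ and the polynomially small numbers $\eta_E,\varsigma$.

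\paragraph{Interpretation.}
By (i), the ratio $\max_tL_t/\min_tL_t$ tends to one over a window that contains the whole transition. The level $L_*$ can be arbitrarily small. In the Frobenius norm, the Gram matrix moves by an inverse-polylogarithmic fraction of its size, and nearly all of that motion is circulant. The range in Theorem~\ref{thm:gated} is the limit of this mechanism up to logarithms: for $\rho\ll p^{-1/2}$, most entries of $X$ have no link at all.

\paragraph{Proof outline.}
Appendix~\ref{app:pre} collects properties of the split and expands the kernel of the hidden layer. Claim~I (Appendix~\ref{app:head}) describes the optimal head for every incoherent embedding, which gives the plateau and the early failure. Claim~II (Appendix~\ref{app:land}) computes the landscape and shows that every incoherent, nearly circulant $X$ of sufficient size generalizes. Since these estimates are uniform in $X$, we need not predict which circulant the run selects. Appendix~\ref{app:asm} shows that the run reaches such an embedding and stays among them.

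\section{Discussion}\label{sec:disc}
The theorems follow a ReLU network from Gaussian weights to generalization on a random split. They also explain how the loss can be flat while the network learns: the head holds the training confidence fixed, and the embedding lowers the norm that the head needs.

The results have limits. The widths and times are large polynomials. The matrix $W$ is trained but moves little, so the features are learned in the embedding. The length of the memorization window in (ii) comes from the small ratio $\eta_E/\eta_V$. The held-out margins we prove are $\rho$ divided by a power of $\log p$, so we obtain high accuracy but not a small held-out CE. The proof needs the penalty $\Omega$ to keep the embedding incoherent, and it does not cover the Polar updates or the unfactored first layer of~\cite{ks}. We prove no lower bound on the sample size. The exponent $8/5$ enters only through the inequality $\Lambda\ge\rho^{-1/2}$ in Appendix~\ref{app:head}, and we do not know whether the MLP also reaches $3/2$.

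\appendix

\section{The split and the kernel}\label{app:pre}

\paragraph{Conventions.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|$ for the operator norm. Constants in $O$ and $\lesssim$ may depend on $L_*$. The symbol $\tO$ also hides powers of $\ell$ whose exponents do not depend on $A$. We choose $A$ so large that every $\tO(\eps^{1/4})$ below is at most $\ell^{-B-10}$, and we take $C\ge4A$. Put
\[
 \delta=3\eps\ell,\qquad \xi=\delta/\sqrt p .
\]
Then $\Delta\ge\eps^{-8}$, $\xi\le\rho\eps^3$, $D\xi=\sqrt\Delta\,\delta$ and $\sqrt D\,\xi=\sqrt\rho\,\delta$. The set of incoherent matrices is
\[
 \cB=\{X\text{ symmetric with zero diagonal}:\ \|X\|\le\delta,\ |X|_\infty\le\xi\}.
\]
It is convex, is preserved by $\Pi$, and contains $\{\Omega\le2p\}$.

Let $\mu_{ab}$ indicate $(a,b)\in S$. A \emph{line} is a row or column of $\F_p^2$. Let $S_c$ be the set of training pairs with label $c$, and let $Y_c\in\R^S$ be its indicator. Vectors on $S$ are extended by zero when a kernel is applied to them. Norms of such images are taken on $S$ unless we mention the full grid.

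\begin{lemma}[Random split]\label{lem:split}
With probability $1-o(1)$, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each line and each class has $(1+o(1))D$ training pairs. All sums $\sum_b\mu_{ab}\mu_{c-b,b}$ and $\sum_a\mu_{ab}\mu_{a,c-a}$ equal $(1+o(1))\Delta$.
\item The matrices $(\mu_{ab}-\rho)$, $(\mu_{a,c-a}-\rho)$ and $(\mu_{c-b,b}-\rho)$ have operator norm $\tO(\sqrt D)$.
\item For all symmetric $U,U'$ with zero diagonal,
\[
 \sum_c\ip{Y_c}{(U\otimes U')Y_c}=\Delta\ip{\Pi U}{\Pi U'}+\tO(\sqrt\Delta)\,|U||U'| .
\]
\item For all $\phi,\phi':\F_p\to[-1,1]$ and all choices of shifts $a_c,b_c\in\F_p$,
\[
 \sum_c\Big(\sum_a(\mu_{a,c-a}-\rho)\,\phi(a-a_c)\,\phi'(c-a-b_c)\Big)^2\lesssim pD\ell .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the scalar and matrix Bernstein inequalities~\cite{tropp}.

The sum in (c) is $\sum_{j\ne0}\sum_{a,b}\mu_{ab}\mu_{a+j,b-j}U_{a,a+j}U'_{b,b-j}$. For fixed $j$, the dependency graph of the variables $\mu_{ab}\mu_{a+j,b-j}-\rho^2$ is a union of cycles. Their matrix is therefore a sum of three matrices with independent centered entries, and has norm $\tO(\sqrt\Delta)$ for all $j$ simultaneously. The mean $\rho^2$ contributes $\Delta\ip{\Pi U}{\Pi U'}$. Cauchy--Schwarz over $j$ bounds the rest.

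In (d), convexity in each of $\phi,\phi'$ reduces the claim to sign vectors. For fixed signs and shifts, the inner sums $\sigma_c$ are independent. On the event (a), they satisfy $|\sigma_c|\le3D$. Bernstein's inequality gives $\mathbb E\exp(\sigma_c^2\mathbf 1_{|\sigma_c|\le3D}/(C_0D))\le2$ for an absolute $C_0$. Apply Markov's inequality and a union bound over the $4^pp^{2p}$ choices.
\end{proof}
We assume this event from now on.

Let $K(x,x')=\mathbb E_W\ip{h(x)}{h(x')}$ for Gaussian $W$, and let $k(z)=(\sqrt{1-z^2}+z(\pi-\arccos z))/\pi$ be the arc-cosine kernel~\cite{cho}. With $\Gamma=I+X$,
\[
 K_{\rm MLP}=k\Big(\frac{\Gamma_{aa'}+\Gamma_{bb'}}2\Big),\qquad
 K_{\rm gated}=\bar k(\Gamma_{aa'})\,\bar k(\Gamma_{bb'}),\qquad \bar k=\frac{k-1/\pi}{1-1/\pi}.
\]
For the MLP, define the additive part $K^+(x,x')=H_{aa'}+H_{bb'}$, where $H_{aa'}=k(\Gamma_{aa'}/2)-1/(2\pi)$. For the gated network, put $K^+=0$.

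\begin{lemma}[Kernel expansion]\label{lem:ker}
For $X\in\cB$,
\[
 K=K^++\alpha I+N,\qquad N=\beta(X\otimes I+I\otimes X)+\kappa X\otimes X+N_0 .
\]
The matrix $N_0$ has zero diagonal and $\|N_0\|\lesssim\delta^2$. Its entries are $O(\xi^2)$ for two points on a common line. They are $O(\xi^3)$ otherwise, and $O(\xi^4)$ for the MLP. Consequently:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|N\|\lesssim\delta$, and each row of $N$, restricted to $S$, has norm $O(\sqrt\rho\,\delta)$.
\item If $z$ is supported on one $S_c$ and $|z|_\infty\lesssim1$, then $Nz=\kappa(X\otimes X)z+O(\xi)=O(\rho\delta^2)$ at every point of the grid.
\end{enumerate}
The same bounds hold for the first two derivatives in any direction $U\in2\cB$, with $X\otimes X$ replaced by its derivative. For the MLP, $H\succeq I/4$, and these derivatives of $H$ have operator norm $O(\delta)$.
\end{lemma}
\begin{proof}
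For the MLP, use $k(z)=1/\pi+z/2+z^2/(2\pi)+O(z^4)$ and $k'(1/2)=2/3$. The diagonal gives $\alpha=1-2k(1/2)+k(0)$. The absolute row sums of $N_0$ are $O(p\xi^2+p^2\xi^4)=O(\delta^2)$. Also $H=(k(1/2)-1/\pi)I+\mathbf 1\mathbf 1^\top/(2\pi)+O(\delta)$ in operator norm, and $k(1/2)-1/\pi>0.29$.

For the gated network, $K$ is the tensor square of $I+\beta X+X_2$. Here $X_2$ has zero diagonal and entries $O(\xi^2)$, hence norm $O(\delta^2)$.

In (a), a restricted row has squared norm $O(D\xi^2+|S|\xi^4)$. In (b), a point shares a line with at most two points of $S_c$, and $D\xi^2=\rho\delta^2$. The expansions are convergent power series and can be differentiated term by term.
\end{proof}

The next lemma is used only for the MLP. A function is \emph{additive} if it has the form $g(a,b)=g_1(a)+g_2(b)$. Let $\Phi:\R^{2p}\to\R^S$ map $(g_1,g_2)$ to $g$, so that $K^+=\Phi(H\oplus H)\Phi^\top$ on $S$. Let $P$ be the orthogonal projection onto the range of $\Phi$. Let $P_1,P_2,P_0$ average over the training pairs of each row, of each column, and of the whole grid.

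\begin{lemma}[Additive functions]\label{lem:add}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\frac D2P\preceq\Phi\Phi^\top\preceq3DP$. An additive $g\in\R^S$ has a unique additive extension to the grid, and the extension satisfies $|g|_\infty\lesssim|g|/\sqrt D$.
\item $|Pu|_\infty\lesssim|P_1u|_\infty+|P_2u|_\infty$ on the grid, for every $u\in\R^S$.
\item $PY_c(a,b)=(\mu_{a,c-a}+\mu_{c-b,b})/D-1/p+o(1/D)$ on the grid.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split}(a,b), $\Phi^\top\Phi/D$ is within $o(1)$ of a matrix with eigenvalues $0,1,\dots,1,2$. Its kernel contains $(\mathbf 1,-\mathbf 1)$. This gives (a).

Put $Q_i=P_i-P_0$. The number $\|Q_1Q_2\|$ is the second singular value of the degree-normalized matrix $\mu$. It is $\tO(D^{-1/2})\le p^{-1/5}$. Expanding $\lim_j((I-Q_1)(I-Q_2))^j$ gives
\[
 P=P_0+Q_1+Q_2-Q_1Q_2-Q_2Q_1+Q_1Q_2Q_1+Q_2Q_1Q_2-\cdots .
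\]
A word of length $j$ ending in $Q_i$ maps $u$ to a function of one operand. Its sup norm is at most $\min(2^{j-1},p^{1-(j-1)/5})\,|Q_iu|_\infty$. Summing over $j$ gives (b).

By Lemma~\ref{lem:split}(a), all entries of $P_1P_2Y_c$, $P_2P_1Y_c$ and $P_0Y_c$ equal $(1+o(1))/p$. The words of length at least two therefore contribute $o(1/p)$ in total. This gives (c).
\end{proof}

\section{Claim I: the optimal head}\label{app:head}

Minimize the first two terms of $\cL$ over the head, for features with Gram matrix $K$. By convex duality, the minimum is
\[
 \mathcal M(K)=\max_q\Big[\sum_{x\in S}\mathrm{Ent}(q_x)-\frac1{2\lambda}\ip{T-q}{K(T-q)}\Big],
\]
where each $q_x$ is a probability vector and $\mathrm{Ent}$ is the Shannon entropy. The maximizer is unique and, by strong concavity, is a $p^{O(1)}$-Lipschitz function of $K$. Write it as $q=T-\lambda mZ$. Then $Z\in\R^{S\times p}$ has zero row sums, and the optimal logits satisfy
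\begin{equation}\label{eq:kkt}
 f=mKZ\ \text{ on the grid},\qquad q=\softmax f\ \text{ on }S .
\end{equation}
Write $Z=\Zt+\Zw$ for the true-class and wrong-class entries, and $Z_c$ for column $c$.

\begin{proposition}[Optimal head]\label{prop:head}
Uniformly over $X\in\cB$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item True-class entries of $q$ equal $1-s+o(1)$, and wrong-class entries are $O(1/p)$.
\item $|\Zt-Y/\alpha|_\infty=\tO(\eps)$ and $|Z-Y/\alpha|^2=\tO(p\Delta\eps^4)$.
\item For the MLP, $|\Phi^\top Z_c|\le1$ for all $c$, and $|K^+Z|_\infty=\tO(\rho\eps^3)$ on the grid.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof for the gated network]
Here $q=Y-sZ$, and $f=m(Z+NZ)$ on $S$. In particular $|\Zt|_\infty\le1/s$. Suppose all wrong-class probabilities are at most $2/p$. The absolute row sums of $N$ on $S$ are $O(p\rho\delta^2)$. Together with Lemma~\ref{lem:ker}(b), this gives $|NZ|_\infty\lesssim\rho\delta^2$. The wrong-class logits are then $O(m\rho\delta^2)=o(1)$, so their probabilities are at most $(1+o(1))/p$. The supposition holds at $X=0$ by symmetry, and hence on all of $\cB$ by continuity.

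A true-class entry $z$ now satisfies $sz/(1-sz)=(p-1)\exp(-mz+O(m\rho\delta^2))$. The left side increases with $z$, and $(p-1)e^{-m}=s/(1-s)+O(1/p)$. Thus $z=1+O(\rho\delta^2)$. Finally $|Z-Y|^2\lesssim|S|(\rho^2\delta^4+1/p)=\tO(p\Delta\eps^4)$.
\end{proof}

\begin{proof}[Proof for the MLP]
The definition of $\Lambda$ and the lower bound on $\rho$ give
\begin{equation}\label{eq:Lam}
 \max(\rho^{-1/2},\eps\sqrt\Delta)\le\Lambda\le\min(\eps\sqrt D,\ \rho\eps^3D).
\end{equation}
Put $\psi_{xc}(z)=-m^{-1}\log(1-\lambda mz/T_{xc})$. Taking logarithms in~\eqref{eq:kkt} gives the case $\theta=1$ of
\begin{equation}\label{eq:theta}
 KZ_c+\psi(Z_c)=\theta Y_c+\chi\quad(c\in\F_p),\qquad \textstyle\sum_cZ_c=0,
\end{equation}
where $\chi\in\R^S$ does not depend on $c$. For $\theta\in[0,1]$, these are the optimality conditions of a strictly convex problem. The solution is continuous in $\theta$ and vanishes at $\theta=0$. Put $v=\Lambda\Zw$ and $g_c=K^+Z_c$. In Steps 1--3 we assume
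\begin{equation}\label{eq:boot}
 |\Zt|_\infty\le2/\alpha,\qquad |v|_\infty\le\ell^{-2},
\end{equation}
and derive strictly better bounds. By continuity,~\eqref{eq:boot} then holds up to $\theta=1$.

\emph{Step 1: linearization.}
Under~\eqref{eq:boot}, $\psi(Z)=v+O(mv^2)$ on wrong-class entries, and $\psi(Z)=O(\Lambda/p)$ on true-class entries. Summing~\eqref{eq:theta} over $c$ determines $\chi$, and $\sum_cv_{xc}=O(\Lambda)$ since the rows of $Z$ sum to zero. With $w_c=\chi-\psi(Z_c)+v_c$, we obtain
\begin{equation}\label{eq:lin}
 g_c+\alpha Z_c+v_c+NZ_c=\theta Y_c+w_c,\qquad
 |w_{xc}|\lesssim\frac\Lambda p+mv_{xc}^2+\frac mp\sum_{c'}v_{xc'}^2 .
\end{equation}
Equivalently, $(K^++\alpha+\Lambda)Z_c=u_c$, where $u_c=\theta Y_c+\Lambda\Zt_c-NZ_c+w_c$. On $S$, the matrix $K^+$ has the same range as $P$ and satisfies $K^+\succeq DP/8$. Hence
\begin{equation}\label{eq:g}
 g_c=Pu_c-(\alpha+\Lambda)PZ_c,\qquad |g_c|\le|Pu_c|,\qquad |PZ_c|\lesssim|g_c|/D .
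\end{equation}

\emph{Step 2: Euclidean bounds for each class.}
Let $\omega=\max_c|\Zw_c|$. By Lemma~\ref{lem:add}(a), $|P(\theta Y_c+\Lambda\Zt_c)|\lesssim\Lambda$. Only $O(D^2)$ training pairs share a line with a point of $S_c$. Therefore $|N\Zt_c|\lesssim D\xi+\sqrt D\delta^2$. Also $|N\Zw_c|\lesssim\delta\omega$ and $|w_c|\lesssim\Lambda+\Lambda\omega/\ell$. Insert these bounds in~\eqref{eq:g} and in the wrong-class entries of~\eqref{eq:lin}, and absorb the small multiples of $\Lambda\omega$. This gives
\[
 \Lambda\omega+\max_c|g_c|\lesssim\Lambda+\sqrt\Delta\,\delta+\sqrt D\,\delta^2=\tO(\eps\sqrt D).
\]
By~\eqref{eq:Lam}, $\omega\lesssim\ell+\sqrt D\delta^2/\Lambda$. The two lower bounds on $\Lambda$ then yield
\begin{equation}\label{eq:om}
 \omega=\tO(\sqrt\Delta\,\eps^2),\qquad \sqrt\rho\,\delta\omega=\tO(\eps).
\end{equation}
Moreover $|\Phi^\top Z_c|\lesssim\sqrt D\,|PZ_c|=\tO(\eps)$, which is the first part of (c).

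\emph{Step 3: entrywise bounds.}
Let $\bar g=\max_c|g_c|_\infty$ on the grid. Lemma~\ref{lem:add}(a) gives $\bar g=\tO(\eps)$. Lemma~\ref{lem:ker} and~\eqref{eq:om} give $|NZ|_\infty=\tO(\eps)$. Thus~\eqref{eq:lin} implies $|v|_\infty=\tO(\eps)$, and $\alpha\Zt=\theta+\tO(\eps)$ on true-class entries. This improves~\eqref{eq:boot}. From now on $\theta=1$. Part (a) and the first half of (b) follow.

For the second half of (b), $|\Zw|^2\le p\omega^2$. The vector of true-class entries of $w$ has norm $O(\Lambda+\Lambda\omega)=\tO(\eps\sqrt D)$. Hence
\[
 |\alpha\Zt-Y|^2\lesssim|S|(\bar g+\rho\delta^2)^2+p\delta^2\omega^2+\tO(\eps^2D).
\]
This is $\tO(p\Delta\eps^4)$ once we show $\bar g=\tO(\rho\eps^3)$.

\emph{Step 4: the additive part.}
Let $\bar v$ be the largest Euclidean norm of any $v_c$ on one line. On the training pairs of one line, $N\Zt_c$ has norm $O(\sqrt\rho\,\delta)$. Indeed, its $O(\xi)$ terms contribute $O(\sqrt D\xi)$. For the remaining term, view $\Zt_c$ as a weighted partial permutation matrix with $O(D)$ entries; each row and column of $X\Zt_cX$ then has norm $O(\sqrt D\xi\delta)$. So~\eqref{eq:lin} gives
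\begin{equation}\label{eq:vbar}
 \bar v\lesssim\sqrt D(\bar g+\Lambda/p)+\sqrt\rho\,\delta+\delta\omega .
\end{equation}
We next bound the line averages of $u_c$. Let $\iota$ indicate the training pairs of row $a$; columns are treated in the same way. With $\mu_a=(\mu_{ab})_b$, we have $|X\mu_a|\lesssim\delta\sqrt D$. On $S$:
\begin{itemize}[itemsep=0pt]
\item $(X\otimes I)\iota$ has $O(D^2)$ nonzero entries, each at most $\xi$, so its norm is $O(\sqrt\Delta\,\delta)$;
\item $(X\otimes X)\iota$ has entries $X_{aa'}(X\mu_a)_{b'}$, so its norm is $O(\sqrt D\xi\cdot\delta\sqrt D)=O(\sqrt\Delta\,\delta^2)$;
\item $N_0$ has absolute row sums $O(\rho\delta^2)$, so $|N_0\iota|\lesssim\sqrt\Delta\,\delta^2$;
\item $(I\otimes X)\iota$ is supported on row $a$ and has norm $O(\delta\sqrt D)$.
\end{itemize}
Therefore $|\ip\iota{N\Zw_c}|\lesssim\sqrt\Delta\,\delta\omega+\delta\sqrt D\,\bar v/\Lambda$. Apply Lemma~\ref{lem:add}(b) to $u_c$ in~\eqref{eq:g}, and note that $\Lambda|PZ_c|_\infty=\tO(\eps\Lambda/D)$. We find
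\begin{equation}\label{eq:gbar}
 \bar g\lesssim\frac\Lambda D+\xi+\frac{\sqrt\Delta\,\delta\omega}D+\frac{\delta\bar v}{\Lambda\sqrt D}+\frac{m\bar v^2}D .
\end{equation}
Substitute~\eqref{eq:vbar}, and use~\eqref{eq:Lam},~\eqref{eq:om} and $\bar g=\tO(\eps)$. In particular, $\delta^2\omega/(\Lambda\sqrt D)\le\delta^2\omega/\sqrt p=\tO(\rho\eps^4)$. The result is $\bar g\le\tO(\rho\eps^3)+\tO(\eps)\bar g$, which completes the proof.
\end{proof}

\begin{lemma}[Initial failure]\label{lem:early}
Let $d$ be a large enough absolute power of $p$. With probability $1-o(1)$, at $X=X_0$ every held-out pair has a wrong class whose logit in~\eqref{eq:kkt} exceeds the true logit by $d^{-1/2}$.
\end{lemma}
\begin{proof}
With high probability $|X_0|_\infty\lesssim\sqrt{\ell/d}$. Also $Z$ is $p^{O(1)}$-Lipschitz in $X$, with an exponent that does not depend on $d$.

For the MLP it suffices to find a gap of $1/p$ at $X=0$. There $N=0$, so the terms containing $\delta$ or $\xi$ disappear from~\eqref{eq:vbar} and~\eqref{eq:gbar}. This gives $\bar g\lesssim\Lambda/D$ and $m\bar v^2/D=o(\Lambda/D)$. Hence $u_c-\chi-\Lambda Y_c/\alpha$ has line averages $o(\Lambda/D)$. By~\eqref{eq:g} and Lemma~\ref{lem:add}(b,c), at a held-out pair,
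\[
 f_c(a,b)=\frac{m\Lambda}{\alpha D}\big(\mu_{a,c-a}+\mu_{c-b,b}+o(1)\big)+(\text{a term independent of }c).
\]
Both indicators vanish for $c=a+b$, and the first equals one for some other class.

For the gated network, $Z=(1+o(1))(Y-1/p)$ at $X=0$, with one scalar factor common to all entries. At a held-out pair and $X=X_0$, we get
\[
 f_c(a,b)=(1+o(1))m\beta\big(\mu_{c-b,b}X_{a,c-b}+\mu_{a,c-a}X_{b,c-a}\big)+(\text{a term independent of }c)+O(p^{O(1)}/d).
\]
The bracket vanishes for $c=a+b$. Choose $\lfloor D/5\rfloor$ classes with $\mu_{c-b,b}=1$ whose token sets $\{c-a,c-b\}$ avoid each other and $\{a,b\}$. Given $e_a$ and $e_b$, their brackets are independent, and each exceeds $d^{-1/2}$ with probability bounded below. A union bound over $(a,b)$ finishes the proof.
\end{proof}

\section{Claim II: the landscape and held-out prediction}\label{app:land}

Put $J(X)=(\mathcal M(K(X))-\mathcal M(K(0)))/\gamma$. Up to a constant, the infinite-width objective at the optimal head is $\gamma F$, where $F=J+\Omega$.

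\begin{proposition}[Landscape]\label{prop:land}
Uniformly over $X\in\cB$ and $U\in2\cB$,
\[
 J'(X)[U]=-\ip{\Pi X}{\Pi U}+\tO(p\eps^3),\qquad J''(X)[U,U]=-|\Pi U|^2+\tO(p\eps^3).
\]
In particular, $J(X)=-\frac12|\Pi X|^2+\tO(p\eps^3)$.
\end{proposition}
\begin{proof}
Dots denote derivatives along $U$. The envelope theorem gives
\[
 J'=-\frac{\alpha^2}{2\kappa\Delta}\ip Z{\dot KZ},\qquad
 J''=-\frac{\alpha^2}{2\kappa\Delta}\big(\ip Z{\ddot KZ}+2\ip{\dot Z}{\dot KZ}\big).
\]
We must evaluate these inner products up to $\tO(p\Delta\eps^3)$.

\emph{The image of $Y$.}
We claim that $|\dot NY|^2+|\ddot NY|^2=\tO(p\Delta\eps^2)$. The terms with coefficient $\beta$ contribute $O(pD^2\xi^2)$. The derivatives of $N_0$ contribute $O(p|S|(\xi^2+D\xi^3)^2)$. Both are within the bound. The remaining terms have entries
\[
 \sum_{a'}\mu_{a',c-a'}U_{aa'}U'_{b,c-a'},\qquad U,U'\in2\cB .
\]
Split $\mu=\rho+(\mu-\rho)$. For each $c$, the first part is $\rho$ times a product of $U$, a permutation matrix and $U'$. Its total squared norm is $O(\rho^2p^2\delta^4)$. For each $(a,b)\in S$, Lemma~\ref{lem:split}(d) bounds the squared norm of the second part by $O(\xi^4pD\ell)$. Both totals are $\tO(p\Delta\eps^4)$, which proves the claim.

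\emph{The quadratic forms.}
By Proposition~\ref{prop:head}(c), the derivatives of $K^+$ contribute $O(p\delta)$ to $\ip Z{\dot KZ}$ and $\ip Z{\ddot KZ}$. In the forms of $\dot N$ and $\ddot N$, replacing $Z$ by $Y/\alpha$ costs $\tO(p\Delta\eps^3)$, by the claim and Proposition~\ref{prop:head}(b). Distinct points of one class share no line. Lemma~\ref{lem:split}(c) therefore gives
\[
 \ip Y{\dot NY}=2\kappa\Delta\ip{\Pi X}{\Pi U}+\tO(p\sqrt\Delta\,\eps^2+pD^2\xi^3),
\]
and the same formula for $\ddot N$ with $U$ in place of $X$. These errors are $\tO(p\Delta\eps^3)$.

\emph{The response of the head.}
By~\eqref{eq:kkt}, each row of $KZ-m^{-1}\log q$ is constant. Differentiate this, and pair the result with $\dot Z$, whose rows sum to zero:
\[
 Q:=\ip{\dot Z}{K\dot Z}+\sum_{x,c}\frac\lambda{q_{xc}}\dot Z_{xc}^2=-\ip{\dot Z}{\dot KZ}.
\]
On wrong-class entries, $\lambda/q_{xc}\gtrsim\lambda p\ge1/\eps$. Thus $Q\gtrsim|\Phi^\top\dot Z|^2+|\dot Z|^2+|\dot Z^{\rm w}|^2/\eps$, where the first term is omitted for the gated network. Cauchy--Schwarz on the right side gives
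\[
 Q\lesssim p\delta^2+|(\dot NZ)^{\rm t}|^2+\eps|\dot NZ|^2 .
\]
Here $|\dot NZ|^2=\tO(p\Delta\eps^2)$. By Lemma~\ref{lem:ker}, the true-class part satisfies $|(\dot NZ)^{\rm t}|^2\lesssim|S|\rho^2\delta^4+\delta^2|Z-Y/\alpha|^2$. Hence $Q=\tO(p\Delta\eps^3)$.

The formula for $J$ follows by integrating from $0$ to $X$.
\end{proof}

Write $X^\circ=\Pi X$ and $X^\perp=X-X^\circ$.

\begin{proposition}[Held-out prediction]\label{prop:test}
Let $X\in\cB$ satisfy $|X^\circ|^2\ge p\eps^2/5$ and $|X^\perp|^2=\tO(p\eps^3)$. Then at all but $\tO(\sqrt\eps)\,p^2$ held-out pairs, the true logit in~\eqref{eq:kkt} exceeds every other logit by at least $\rho\eps^2\ell^{-4}$.
\end{proposition}
\begin{proof}
Put $\vartheta=\rho\eps^2\ell^{-5}$. At a held-out pair, Lemma~\ref{lem:ker}(b) and Proposition~\ref{prop:head}(b,c) give
\[
 f_c/m=(\kappa/\alpha)(X\otimes X)Y_c+N\Zw_c+\tO(\rho\eps^3).
\]
On the grid, $|N\Zw|^2=\tO(p^2\rho^2\eps^6)$. So $N\Zw$ has an entry above $\vartheta$ in absolute value at only $\tO(\eps^2)p^2$ pairs. Now split $X\otimes X=X^\perp\otimes X+X^\circ\otimes X^\perp+X^\circ\otimes X^\circ$.

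\emph{The terms with $X^\perp$.}
The two terms are treated alike. Consider $R_{abc}=\sum_{a'}\mu_{a',c-a'}X^\perp_{aa'}X_{b,c-a'}$. Discard the $\tO(\sqrt\eps)p$ values of $a$ for which row $a$ of $X^\perp$ has norm above $\eps^{5/4}$. For every other $a$,
\[
 |R_{abc}|\le\rho\delta\eps^{5/4}+\xi\sum_{a'}(\mu_{a',c-a'}-\rho)\,|X^\perp_{aa'}| .
\]
The first term is below $\vartheta/2$. By Lemma~\ref{lem:split}(b), the squares of the second term sum over $c$ to $\tO(\rho\eps^4)$. It therefore exceeds $\vartheta/2$ for only $\tO(1/\rho)$ classes. For each class, $\sum_bR_{abc}^2\lesssim\delta^2D\xi^2=\rho\delta^4$, so $|R_{abc}|>\vartheta$ for only $\tO(1/\rho)$ values of $b$. In total we discard $\tO(p/\rho^2)=\tO(p^2/\Delta)$ further pairs.

\emph{The circulant term.}
Write $X^\circ_{aa'}=\phi(a-a')$, with $\phi$ even. Then
\[
 (X^\circ\otimes X^\circ)Y_c(a,b)=\rho\,(\phi*\phi)(c-a-b)+\sum_{a'}(\mu_{a',c-a'}-\rho)\,\phi(a'-a)\,\phi(c-a'-b).
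\]
Apply Lemma~\ref{lem:split}(d) with the worst pair $(a_c,b_c)$ for each class. The last sum can exceed $\vartheta$ in absolute value for only $O(\xi^4pD\ell/\vartheta^2)=\tO(1/\rho)$ classes. For each class its squared norm on the grid is $O(\delta^4D)$, so it does so at $\tO(p/\rho)$ pairs. Again we discard $\tO(p^2/\Delta)$ pairs.

\emph{The gap.}
Let $\hat\phi_j$, $j\in\F_p$, be the eigenvalues of $X^\circ$. They are real, at most $\delta$ in absolute value, and have mean square at least $\eps^2/5$. For $z\ne0$,
\[
 (\phi*\phi)(0)-(\phi*\phi)(z)=\frac1p\sum_j\hat\phi_j^2\big(1-\cos(2\pi jz/p)\big).
\]
Since $p$ is prime, $j\mapsto jz$ is a bijection. The indices with $jz/p$ within $\eps^2/(25\delta^2)$ of an integer therefore carry at most half of the mean square. The others contribute $\gtrsim\eps^2\ell^{-4}$. After multiplication by $\rho$, this dominates the $O(\vartheta)$ errors. Finally $m\to\infty$.
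\end{proof}

\section{Assembly: the actual training run}\label{app:asm}

We use the following theorem of Jin et al.~\cite[Section~4.1]{jin}.
\begin{quote}
Let $\Psi:\R^n\to\R$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and let $\eps_0,\delta_0>0$. Consider $x\leftarrow x-\tau(\nabla\Psi(x)+\zeta)$ with fresh $\zeta\sim N(0,r^2I/n)$, where $\tau=\widetilde\Theta(1/L_1)$ and $r=\widetilde\Theta(\eps_0)$ are suitably chosen. With probability $1-\delta_0$, within $\tO(L_1(\Psi(x_0)-\inf\Psi)/\eps_0^2)$ steps it visits a point with $|\nabla\Psi|\le\eps_0$ and $\nabla^2\Psi\succeq-\sqrt{L_2\eps_0}\,I$. Here the tildes hide factors polylogarithmic in the parameters.
\end{quote}
Fix $d$ as in Lemma~\ref{lem:early}, large enough that $|X_0|\le1/p$ with high probability. We will then choose $\eps_0$, $\tau$ and $M$ in this order. Below, the exponent in $p^{O(1)}$ does not depend on the exponents of $\tau$ and $M$.

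\paragraph{Step 1: an idealized iteration.}
Let $\cR$ be the set of $E$ with $\Omega(X)\le p$ and $\big||E_a|^2-1\big|\le\eps$ for all $a$. On the set defined by twice these bounds, $X\in\cB$, and $E\mapsto F(X)$ has three derivatives bounded by $p^{O(1)}$. Multiply it by a smooth cutoff in $\Omega$ and the row norms. This gives a function $\Psi$ on $\R^{p\times d}$ that equals $F$ on $\cR$, satisfies $|\Psi|\le3p$, and has three derivatives bounded by $p^{O(1)}$.

Apply the quoted theorem to $\Psi$, with $\delta_0=1/p$ and with $\eps_0$ the inverse of a large power of $p$. Any upper bound is a valid $L_1$. We can therefore make $\tau$ smaller than any given inverse power of $p$, while $1/r$ and $\tau$ times the number of steps remain $p^{O(1)}$. Let $t_*$ be that number of steps plus $\lceil1/\tau\rceil$. Put
\[
 \bar t=p^Bt_*,\qquad \eta_E=\tau/\gamma,\qquad \varsigma=\tau r/\sqrt{pd}.
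\]
In Steps 1--3 we follow the iteration for $\Psi$, started at time $p^4$ within distance $p^{O(1)}\tau$ of $E_0$. With probability $1-o(1)$, every noise vector $\zeta$ up to time $\bar t$ has norm at most one.

Expand $\Psi$ along one step and sum over time. The second-order terms total $p^{O(1)}\tau^2\bar t=p^{O(1)}\tau$. The terms linear in the noise form a martingale, whose maximum is $p^{O(1)}\sqrt\tau$ with probability $1-o(1)$ by Doob's inequality. For small $\tau$, therefore,
\begin{equation}\label{eq:energy}
 \Psi(E_{t'})+\tau\sum_{t\le j<t'}|\nabla\Psi(E_j)|^2\le\Psi(E_t)+1\qquad(p^4\le t\le t'\le\bar t).
\end{equation}
In $\cR$, the gradient with respect to $E_a$ is orthogonal to $E_a$. The same argument then shows that $|E_a|^2$ changes by at most $p^{O(1)}\sqrt\tau$. Also $|J|\lesssim p\delta^2$ on $\cB$, so~\eqref{eq:energy} gives $\Omega=F-J=o(p)$. The iteration thus stays in $\cR$ until $\bar t$, and
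\begin{equation}\label{eq:diss}
 \tau\sum_j|\nabla\Psi(E_j)|^2\lesssim p\delta^2 .
\end{equation}

\paragraph{Step 2: the circulant part becomes large.}
Consider the approximately second-order stationary point visited before $t_*$. For $U\in\cB$ and $\mathsf D=\diag(|E_a|)$, the path
\[
 \theta\mapsto\mathsf D(\Gamma+\theta U)^{1/2}\Gamma^{-1/2}\mathsf D^{-1}E
\]
passes through $E$ and has Gram matrix $\Gamma+\theta U$ after normalization. Its first two derivatives are $p^{O(1)}$. For small enough $\eps_0$, we thus have $|F'(X)[X]|\le1$ and $F''(X)[U,U]\ge-1$ for every $U\in\cB$.

Draw a symmetric circulant $U$ with zero diagonal and entries $\pm\eps/\sqrt p$, using independent signs for the $(p-1)/2$ pairs of opposite differences. By Hoeffding's inequality for its eigenvalues, $U\in\cB$ with probability $1-o(1)$. Also $\mathbb EU^2=\eps^2((p-2)I+\mathbf 1\mathbf 1^\top)/p\preceq2\eps^2I$. So some such $U\in\cB$ satisfies $\tr(\cosh(X/\eps)U^2)\le3\eps^2\tr\cosh(X/\eps)$.

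A divided difference of $\sinh$ is at most the average of $\cosh$ at its endpoints. Hence the second derivative of $\tr\cosh(X/\eps)$ along $U$ is at most $\eps^{-2}\tr(\cosh(X/\eps)U^2)$. Adding the entrywise part of the penalty gives
\[
 \Omega''(X)[U,U]\le3\Omega(X)+p\eps^2/25 .
\]
Proposition~\ref{prop:land} gives $J''(X)[U,U]=-(1+o(1))p\eps^2$. It follows that $\Omega(X)\ge0.3\,p\eps^2$.

Comparing power series gives $z\sinh z\ge3(\cosh z-1)-3/2$, so $\Omega'(X)[X]\ge3\Omega(X)-0.03\,p\eps^2$. Stationarity gives $\Omega'(X)[X]=|X^\circ|^2+\tO(p\eps^3)$. Therefore
\[
 F(X)=\Omega(X)-\tfrac12\Omega'(X)[X]+\tO(p\eps^3)\le-p\eps^2/8 .
\]
By~\eqref{eq:energy}, $F$ stays below $1-p\eps^2/8$ afterwards. Since $\Omega\ge0$, Proposition~\ref{prop:land} yields
\begin{equation}\label{eq:big}
 |X_t^\circ|^2\ge p\eps^2/5\qquad(t_*\le t\le\bar t).
\end{equation}

\paragraph{Step 3: the other part stays small.}
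Let $G$ be the gradient of $F$ at $X_t$ among symmetric matrices with zero diagonal, and put $G'=G-\diag(GX_t)$. The chain rule gives $\nabla\Psi=2\mathsf D^{-1}G'\mathsf D^{-1}E$. Hence $|\nabla\Psi|=(2+o(1))|G|$, and in the Frobenius norm
\[
 X_{t+1}-X_t=-2\tau(\mathsf D^{-2}G'\Gamma+\Gamma G'\mathsf D^{-2})+O(\tau)=-4\tau G+O\big(\tau(\delta|G|+1)\big).
\]
The gradient of $\Omega$ at a circulant matrix is circulant, and $\Omega$ is $\frac1{100}$-strongly convex. With Proposition~\ref{prop:land}, this gives $\ip G{X_t^\perp}\ge|X_t^\perp|^2/100-\tO(p\eps^3)$. Consequently
\[
 |X_{t+1}^\perp|^2\le(1-\tau/25)|X_t^\perp|^2+\tau\,\tO(p\eps^3)+O(\tau\delta^2|G|^2).
\]
Summing this recursion and using~\eqref{eq:diss}, we obtain
\begin{equation}\label{eq:small}
 |X_t^\perp|^2=\tO(p\eps^3)\qquad(p^4\le t\le\bar t).
\end{equation}

\paragraph{Step 4: transfer to the finite network.}
Follow~\eqref{eq:gd} until time $\bar t$. Stop earlier if $E$ leaves $\cR$ or a noise vector $\zeta=-\varsigma\Xi/\tau$ has norm above one.

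Each residual $T_x-\softmax f(x)$ has norm at most two, and $\lambda\ge1/p$. By induction, the columns of $V$ have norm at most $p^{O(1)}M^{-1/2}$, and each row of $W$ moves by at most $p^{O(1)}/M$ per step. If $M$ is a large power of $p$, every row stays within $M^{-1/2}$ of its start.

Consider $\ip{h(x)}{h(x')}$ and its backpropagated derivatives with respect to the normalized embeddings. Each coordinate is an average over neurons of a bounded-degree polynomial in the weights, on pieces cut out by at most four half-spaces. As the embeddings vary, these functions form a class of pseudo-dimension $p^{O(1)}$. The uniform law of large numbers applies to this class and to the indicators of slabs. The motion of $W$ can change a neuron's gate only if the neuron starts in a slab of width $O(M^{-1/2})$. So, with probability $1-o(1)$, these averages are within $p^{O(1)}M^{-1/4}$ of $K$ and its derivatives, uniformly over the embeddings and the run. We take $M\ge\tau^{-4}$.

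For fixed features, $\cL$ is $\lambda$-strongly convex and $3p^2$-smooth in $V$. Its minimizer is a $p^{O(1)}$-Lipschitz function of the features, which move by $p^{O(1)}\tau$ per step. Each head step contracts the distance to the minimizer by a factor at most $1-1/(3p^3)$. From time $p^4$ on, that distance is therefore at most $p^{O(1)}\tau$. It follows that the logits are within $p^{O(1)}\tau$ of~\eqref{eq:kkt}, and that
\[
 |\gamma^{-1}\nabla_E\cL-\nabla\Psi(E)|\le p^{O(1)}\tau .
\]
After the stopping time, continue with the idealized iteration. Condition on the run up to time $p^4$. The resulting process and the idealized one have Gaussian steps with the same covariance. The Kullback--Leibler divergence between their paths is at most $\bar t\,pd\,(p^{O(1)}\tau)^2/(2r^2)=p^{O(1)}\tau$. By Pinsker's inequality, the conclusions of Steps 1--3 hold for the actual run with probability $1-o(1)$, and the run is not stopped early.

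\begin{proof}[Proof of Theorems~\ref{thm:mlp} and~\ref{thm:gated}]
The run stays in $\cR$, so $X_t\in\cB$ throughout, and Proposition~\ref{prop:head}(a) gives (i). Until time $p^{B+4}$, the embedding moves by at most $p^{O(1)}\tau$, so Lemma~\ref{lem:early} gives (ii). At least $p^2/20$ pairs are held out. Thus~\eqref{eq:big},~\eqref{eq:small} and Proposition~\ref{prop:test} give (iii). The two bounds on $X_t$ in (iv) follow from~\eqref{eq:big} and~\eqref{eq:small}.

It remains to compute $A_H$. Up to the finite-width error, its numerator is
\[
 \frac1p\sum_{a+b=a'+b'}K(x,x')-\frac1{p^2}\sum_{x,x'}K(x,x')=\alpha p+\kappa|\Pi X|^2+O(\sqrt p),
\]
by Lemma~\ref{lem:ker}; the additive part cancels. Its denominator is $p^2-p^{-2}\sum_{x,x'}K(x,x')=c_0p^2+O(p)$. Here $c_0=1-1/\pi$ for the MLP and $c_0=1$ for the gated network. By~\eqref{eq:big}, $A_H(t)-A_H(0)\gtrsim\eps^2/p$. Taking $C$ large enough to cover the exponents of $d$, $M$ and $t_*$ completes the proof.
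\end{proof}

\end{document}
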